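# On delay-independent dual-rate consensus of linear agents under random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual-rate consensus for heterogeneous linear agents with scalar outputs. Each agent runs a stable local loop that tracks constant references, and its reference is the average of the last delayed measurements received from its neighbors. If all agents overshoot, periodic broadcasting with periods at least as long as the overshoot times diverges for some delays. We show that sampling at random times removes this obstruction. Suppose that the mean sampling periods exceed a constant multiple of an explicit index of the agents. Then consensus is reached, almost surely and exponentially in mean square, on every connected undirected graph with at least three agents and for all constant delays. No small-gain or passivity condition is needed. For identical agents on a triangle the index is also necessary, up to an absolute constant, and for two agents the statement is false. Finally, for sufficiently large mean periods between $N$ and $2N$, delays up to $h$, and spectral gap $\lambda_1$, we bound the time constant by an agent-dependent multiple of $(h+N)/\lambda_1+h^3/N^2$. This order is exact for identical agents with a common mean period and a common delay.

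## I. Introduction

Consensus among single integrators survives arbitrary transmission delays [2]–[4], even when links fail at random [5]. The reason is that every new state is a convex combination of older ones. This argument is lost when an agent overshoots, as it may with inertia or integral action.

Delay-independent results for more general agents restrict or change the dynamics. Lee and Spong [6] require a local gain below one at all nonzero frequencies. Münz *et al.* [7] give frequency-domain conditions, and Chopra and Spong [8] assume passivity. Other works add distributed estimators [9] or slow the agents down [10]. Barkai and Morărescu [11] show that agreement on a constant, our objective here, is robust to transmission delays in a way that periodic agreement is not.

Packet drops usually appear as a further obstacle [12], and together with delays they can destroy mean-square convergence [13]. On the positive side, Teke and Vaidyanathan [14] show that randomly asynchronous iterations can converge when synchronous ones do not. Epp *et al.* [15] coordinate heterogeneous tracking agents by leaving enough time between communications. To our knowledge, neither approach gives a guarantee for arbitrary transmission delays.

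Our starting point is the work of Umsonst and Ferizbegovic [1], where the controller runs faster than measurements are sent. They prove consensus of single integrators for all delays and sampling periods, and observe that an intermediate period can converge fastest. They leave heterogeneous agents, individual rates, packet drops, and time-varying delays open. We ask whether the choice of sampling times alone can give their delay-independent guarantee to all linear agents that track a set-point.

We make three contributions. First, we show that periodic broadcasting cannot do so. Second, we prove that rare random sampling can, on every connected undirected graph with at least three agents. We determine the rate needed for such a guarantee up to an absolute constant. Third, for large mean periods, we bound the convergence time and show that the bound has the exact order in the homogeneous case.

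On average, a random sample-and-hold acts as a low-pass filter. This does not explain our result, because all the energy that the filter removes comes back as noise. The energy is lost when an agent averages its neighbors, since two signals that jump at independent random times cannot stay close.

Section II states the model and the problems. Section III treats convergence and Section IV its speed. Section V gives examples, Section VI concludes, and the longer proofs are in the Appendix.

*Notation:* For random sequences on $\mathbb Z$, let $(Sf)(k)=f(k-1)$, $\Delta=1-S$, $\hat f(z)=\sum_kf(k)z^{-k}$, $\langle f,g\rangle=\sum_k\mathbb E f(k)g(k)$, and $\|f\|^2=\langle f,f\rangle$. The symbol $\int$ denotes the average over the unit circle, on which $\chi=|1-z|^2$. For bounded $\varphi\ge0$, we use the shift-invariant seminorm $\|f\|_\varphi^2=\int\varphi\,\mathbb E|\hat f|^2$. Let $x_+=\max(x,0)$. The relations $\lesssim$ and $\asymp$ hide absolute constants, except in Section IV and Appendix G, where the constants may depend on the agent models.

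## II. Problem Formulation

We consider $n\ge2$ agents, each consisting of a plant and a fast local controller,
$$x_i(k+1)=A_ix_i(k)+B_ir_i(k),\qquad y_i(k)=C_ix_i(k),\tag{1}$$
with scalar reference $r_i$ and scalar measurement $y_i$. Let $G_i(z)=C_i(zI-A_i)^{-1}B_i$. Its step response is $s_i$, with $s_i(k)=0$ for $k\le0$.

**Assumption 1.** The eigenvalues of each $A_i$ lie in the open unit disc, and $G_i(1)=1$.

**Assumption 2.** The communication graph is undirected, connected, and has no self-loops.

We write $j\sim i$ for neighbors and $d_i$ for the degree. A *leaf* is an agent with $d_i=1$. Link $(i,j)$ carries measurements from $j$ to $i$, and $\sum_{ij}$ runs over all links. Let $P_{ij}=1/d_i$ for $j\sim i$ and $P_{ij}=0$ otherwise. The smallest positive eigenvalue of $I-P$ is $\lambda_1$.

Link $(i,j)$ has a constant integer delay $h_{ij}\ge0$ and carries the sample $y_j(k)$ if $\theta_{ij}(k)=1$. Otherwise $\theta_{ij}(k)=0$ and the old value is held:
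$$q_{ij}(k)=q_{ij}(k-1)+\theta_{ij}(k)\big(y_j(k)-q_{ij}(k-1)\big),\tag{2}$$
$$r_i(k)=\frac1{d_i}\sum_{j\sim i}q_{ij}(k-h_{ij}).\tag{3}$$
The initial values $x_i(0)$ and $q_{ij}(k)$, $-h_{ij}-1\le k<0$, are arbitrary and deterministic.

Under *periodic broadcasting*, $\theta_{ij}(k)=1$ exactly when $k\equiv\phi_j \pmod{N_j}$. The model of [1] has a common period, phase, and delay, and the agent
$$G(z)=\frac{\epsilon}{z-1+\epsilon}.\tag{4}$$
We compare this with *random sampling*.

**Assumption 3.** The vectors $\theta(k)$, $k\ge0$, are independent and identically distributed, with $\mathbb P(\theta_{ij}(k)=1)=1/N_{ij}>0$. Links that enter the same agent have independent indicators.

We call $N_{ij}$ the *mean sampling period ratio*. Assumption 3 covers *random broadcasting*, where $\theta_{ij}=\theta_j$ with independent $\theta_j$. It also allows additional independent packet drops on each link.

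The network *reaches consensus* if, for every initial condition, there is a random variable $y_\infty$ with
$$\mathcal E(k):=\sum_{ij}\mathbb E\big[(y_j(k)-y_\infty)^2+(q_{ij}(k)-y_\infty)^2\big]\to0 .$$
Its *time constant* $T^*$ is the infimum of all $T>0$ such that $\sum_{k\ge0}e^{k/T}\mathcal E(k)<\infty$ for every initial condition. Assumptions 1 and 2 hold throughout.

**Problem 1.** Given the agents, find sampling rules that yield consensus for all delays.

**Problem 2.** Determine how $T^*$ depends on the sampling period ratio, the delay, and the graph.

## III. Convergence to the consensus value

### A. Periodic sampling

We first record a version of the known principle that a loop gain above one is unstable under long delays, cf. [16].

**Lemma 1.** Let the square matrix function $F$ be analytic near $\{|z|\ge1\}\cup\{\infty\}$, with spectral radius above one at some point of this set. Then, for all large $m$, $\det(I-z^{-m}F(z))$ has a zero with $|z|>1$.

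*Proof.* Suppose that the spectral radius were at most one on the unit circle. By the maximum principle, $|\operatorname{tr}F^l|$ would be bounded by the dimension on the whole set, for all $l$. This excludes eigenvalues outside the unit disc. Hence some $F(z_*)$ with $|z_*|=1$ has an eigenvalue $e^{\zeta_*}$ with $\operatorname{Re}\zeta_*>0$.

Choose $m$th roots of unity $z_m\to z_*$. The functions $\det(I-e^{-\zeta}F(z_me^{\zeta/m}))$ converge locally uniformly to $\det(I-e^{-\zeta}F(z_*))$. By Hurwitz's theorem they have zeros $\zeta_m\to\zeta_*$. Take $z=z_me^{\zeta_m/m}$. ∎

**Theorem 1.** Consider periodic broadcasting on any graph.

(a) Suppose that each agent overshoots, that is, $s_i(k_i)>1$ for some $k_i$. For all periods $N_j\ge\max_ik_i$ and all phases, there are delays for which some trajectory is unbounded.

(b) Suppose that the agents are identical and $G'(1)>-1$. For every common period $N\ge1$ with a common phase, there is a common delay for which some trajectory is unbounded.

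*Proof.* See Appendix A. ∎

Part (b) covers every agent that tracks ramps without steady-state error, because then $G'(1)=0$.

### B. Random sampling

Define the *resonance index* $\tau_i$ of agent $i$ by
$$\psi_i=\frac{(|G_i|^2-1)_+}{\chi},\qquad \tau_i=\max\Big\{1,\ \sqrt{\sup\psi_i},\ \int\psi_i\Big\}.$$
It is finite because $|G_i(e^{\mathrm i\omega})|^2$ is smooth, even, and equal to one at $\omega=0$. Our main result answers Problem 1.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Let Assumption 3 hold, and suppose that either

(i) the graph has no leaves and $N_{ij}\ge100\,\tau_i$ on all links, or

(ii) $n\ge3$ and $N_{ij}\ge c_0\max_l\tau_l$ on all links.

Then the network reaches consensus for all constant delays. Moreover, $\mathcal E(k)$ decays exponentially and $y_i(k)\to y_\infty$ almost surely.

*Proof.* See Appendix D, which uses the three lemmas below. ∎

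Condition (i) is local. An agent can enforce it by discarding incoming packets at random, knowing only its own model.

**Remark 1.** There are only countably many delay vectors. Hence almost every realization of $\theta$ is one deterministic schedule under which the outputs converge to a common value for all delays and initial conditions.

The first lemma is a standard property of jump linear systems.

**Lemma 2.** Let $\xi(k)$ collect the $x_i(k)$ and the $q_{ij}(l)$, $k-h_{ij}-1\le l<k$. Let $f(k)$ be the expectation of a quadratic form in $\xi(k)$ whose coefficients depend only on $\theta(k)$. If $e^{ak}f(k)\to0$ for some real $a$, then this convergence is exponential.

*Proof.* The matrix $\mathbb E\xi(k)\xi(k)^\top$ obeys a time-invariant linear recursion. So $f$ is eventually a finite sum of polynomials times exponentials. ∎

Let $\mathcal F_k$ be generated by $\theta(0),\dots,\theta(k)$. Call $u$ *admissible* if $\|u\|<\infty$, $u(k)=0$ for $k<0$, and $u(k)$ is $\mathcal F_{k-1}$-measurable. Its *hold* on a link is the solution of (2) with input $u$ and zero initial values. We measure variation on the time scale $M$ by
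$$[f]_M=\|f\|_{W_M},\qquad W_M=\frac{\chi}{\chi+M^{-2}}\le1 .$$

**Lemma 3.** Let $q$ be the hold of an admissible $u$ on a link with ratio $N\ge2$, and let $J=\|\Delta q\|^2$. Then:

(a) $\|q\|=\|u\|$.

(b) $\|\Delta q\|_\varphi\le\big((\int\varphi)^{1/2}+(\sup\varphi/N)^{1/2}\big)\sqrt J$.

(c) $[q]_M^2\le3MJ$ for $0<M\le N$.

(d) $NJ\asymp[u]_N^2$.

(e) Let $100\le M\le N$. Let $q'$ be zero, or the hold of an admissible signal on another link into the same agent with ratio at least $M$. With $J'=\|\Delta q'\|^2$,
$$[q-S^mq']_M^2\ge \frac{M}{34}(J+J')\qquad\text{for all }m\in\mathbb Z .$$

*Proof.* See Appendix B. ∎

Part (a) is a form of the principle that Poisson arrivals see time averages [17]. The proof also uses the standard splitting of a lossy channel into its mean and white noise [18], [19]. The key estimate is (e), which holds for every shift $m$ and arbitrarily dependent inputs. It gives the following passivity property of the whole network.

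**Lemma 4.** Assume (i) or (ii) of Theorem 2. Let $u_1,\dots,u_n$ be admissible, let $q_{ij}$ be the hold of $u_j$, and define $r_i$ by (3). With $N=\min N_{ij}$,
$$\sum_{ij}\Big(N\|\Delta q_{ij}\|^2+\|S^{h_{ij}}q_{ij}-r_i\|^2\Big)\lesssim\sum_id_i\langle u_i,u_i-G_ir_i\rangle .$$

*Proof.* See Appendix C. ∎

### C. Necessity of the conditions

**Theorem 3.** Consider identical agents with index $\tau$, random broadcasting with a common ratio $N\ge1$, and a common delay $h$.

(a) If the triangle reaches consensus for every $h$, then $N(N-1)\ge\sup\psi$ and $N\ge\tau/9$.

(b) For two agents (4) with $\epsilon\in(1,2)$ and any $N$, consensus fails for some $h$.

*Proof.* See Appendix E. ∎

Thus, for identical agents, the smallest ratio that works for all delays and all graphs with $n\ge3$ has order $\tau$.

### D. Random time-varying delays

Suppose now that sample $k\ge0$ on link $(i,j)$ has a delay $\delta_{ij}(k)\in\{0,\dots,h\}\cup\{\infty\}$, where $\infty$ means unsent or lost. All delays are independent, with a law that depends only on the link. The receiver uses the newest sample that has arrived, and an arbitrary initial value before the first arrival.

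**Proposition 1.** If the graph has no leaves and $0<\mathbb P(\delta_{ij}<\infty)\le1/(100\tau_i+1)$ on all links, then the conclusions of Theorem 2 hold for every $h$ and all such laws.

*Proof.* See Appendix F. ∎

## IV. Convergence properties

### A. The time constant

We now turn to Problem 2, with constant delays.

**Theorem 4.** Fix a finite collection of agent models. There is an $N_0$, depending only on this collection, such that the following holds. Let Assumption 3 hold with $n\ge3$, $N_0\le N\le N_{ij}\le2N$, and $h_{ij}\le h$. Then
$$T^*\lesssim\frac{h+N}{\lambda_1}+\frac{h^3}{N^2}.\tag{5}$$
If the agents are identical, $N_{ij}=N$, and $h_{ij}=h$, the reverse inequality holds too. The constants depend only on the collection.

*Proof.* See Appendix G. ∎

### B. Choosing the sampling period ratio $N$

The first term in (5) is the time needed to average across the graph, and it grows with $N$. The second is the lifetime of an oscillation that circulates through the delay lines, and it falls with $N$.

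For identical agents with a common ratio and a common delay $h\ge N_0$, Theorem 4 gives
$$\inf_{N\ge N_0}T^*\asymp h/\lambda_1 .$$
Among $N\ge N_0$, this order is attained exactly in the range
$$h\sqrt{\lambda_1}\lesssim N\lesssim h .$$
This is a counterpart, for random sampling, of the sweet spot observed in [1]. In particular, about one message per link and delay interval is optimal in order, whatever the graph.

## V. Examples

*Large gain.* The agent (4) satisfies Assumption 1 for $\epsilon\in(0,2)$, and [1] treats $\epsilon<1$. For $\epsilon>1$ we have $G'(1)=-1/\epsilon>-1$, so no common period tolerates all delays. For instance, with odd $N$ and $h=N$, the motion in which all states are equal has the multiplier $-1-(\epsilon-1)^N$ per period. On the other hand,
$$\psi=\frac{\epsilon-1}{|z-1+\epsilon|^2},\qquad \tau=\max\Big\{1,\frac{\sqrt{\epsilon-1}}{2-\epsilon}\Big\}.$$
For $n\ge3$, rare random sampling therefore extends delay-independent consensus to the whole range $\epsilon\in(0,2)$.

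*Integral action.* Add an integral gain $\epsilon_I$ to the controller of [1], with $0<\epsilon_I<\epsilon<1$. This gives the stable loop
$$G(z)=\frac{\epsilon(z-1)+\epsilon_I}{(z-1)^2+\epsilon(z-1)+\epsilon_I},\qquad G'(1)=0 .$$
However small $\epsilon_I$ is, Theorem 1(b) gives a destabilizing delay for every graph and every common period. For $\epsilon=2\alpha$ and $\epsilon_I=\alpha^2$,
$$\psi=\frac{(2\alpha^2-(1-\alpha)^2\chi)_+}{(\alpha^2+(1-\alpha)\chi)^2},\qquad\tau=\frac{\sqrt2}{\alpha}.$$
At $\epsilon=0.3$, random sampling with $N\ge943$ works for all delays on all graphs without leaves, while Theorem 3 requires $N>9.9$. We have not optimized the constants.

## VI. Conclusion

We studied dual-rate consensus of stable linear agents that track constant references. Periodic broadcasting can lose delay-independent convergence through an arbitrarily small integral term. Rare random sampling restores it on every connected undirected graph with at least three agents, without changing any controller. We found the required rate up to an absolute constant and, for homogeneous networks with large mean periods, the order of the time constant.

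Several questions remain. First, our sufficient and necessary constants are far apart. Second, Proposition 1 does not cover leaves or delays that vary adversarially. Third, directed graphs and vector outputs remain to be treated.

## Appendix

### A. Proof of Theorem 1

Let $\Pi$ be a common multiple of the periods. For large $m$, set $h_{ij}=\phi_i-\phi_j-k_i+m\Pi$. Define
$$\sigma_j(\nu)=y_j(\phi_j+\nu N_j),\qquad \beta_{ij}(t)=\frac{s_i(t)-s_i(t-N_j)}{d_i}.$$
The sequence $\beta_{ij}$ vanishes for $t\le0$ and decays exponentially. Trajectories on $\mathbb Z$ that are bounded in the past correspond to such solutions of
$$\sigma_i(\nu')=\sum_{j\sim i}\sum_\nu\beta_{ij}(k_i+\nu'N_i-\nu N_j-m\Pi)\,\sigma_j(\nu).$$
Let $\Sigma(b)$ collect the samples with $b\Pi\le\nu N_j<(b+1)\Pi$. Since $k_i\le N_i$, a nonzero coefficient requires $\nu N_j+m\Pi<(\nu'+1)N_i$. Hence
$$\Sigma(b)=\sum_{l\ge0}F_l\,\Sigma(b-m-l),$$
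where the $F_l$ decay exponentially and do not depend on $m$.

Let $F(z)=\sum_lF_lz^{-l}$. If Lemma 1 applies, there is a solution $\Sigma(b)=z^b\Sigma(0)\ne0$ with $|z|>1$. Its real or imaginary part is unbounded. It remains to check the hypothesis of the lemma.

(a) Because $k_i\le N_j$, the row of $F_0$ for the first sample of agent $i$ involves only first samples, with coefficients $s_i(k_i)P_{ij}$. So $F(\infty)=F_0$ is block triangular. One diagonal block is nonnegative with all row sums above one, and thus has spectral radius above one.

(b) Use the same construction with $\Pi=N$ and all $k_i$ equal to some $k\in\{1,\dots,N\}$. Then $F=f_kP$, where
$$f_k(z)=1+(1-z^{-1})\sum_{l\ge0}\big(s(k+lN)-1\big)z^{-l}.$$
Since $\sum_{t\ge1}(s(t)-1)=1+G'(1)>0$, we can choose $k$ with $\sum_l(s(k+lN)-1)>0$. The eigenvalue $f_k(z)$ of $F(z)$ then exceeds one for real $z$ slightly above one. ∎

### B. Proof of Lemma 3

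Let $p=1/N$ and $e=u-Sq$. Summing the identity $\mathbb Eq(k)^2=(1-p)\mathbb Eq(k-1)^2+p\,\mathbb Eu(k)^2$ gives (a).

Next, $\Delta q=\theta e$, so $J=p\|e\|^2$. Put $v=pe$ and $w=(\theta-p)e$. The terms of $w$ are martingale differences and therefore orthogonal. Thus
$$\Delta q=v+w,\qquad\|v\|^2\le J/N,\qquad(1-1/N)J\le\mathbb E|\hat w|^2\le J\tag{6}$$
at every frequency. The triangle inequality gives (b).

For (c), apply (b) with $\varphi=1/(\chi+M^{-2})$, for which $\int\varphi\le M/2$ and $\sup\varphi=M^2$.

For (d), let $R=(1-(1-p)S)^{-1}$. From $\Delta e=\Delta u-S(pe+w)$ we get $e=R\Delta u-RSw$. Moreover,
$$\|RSw\|^2=\frac{1-p}{2-p}\|e\|^2\le\frac12\|e\|^2 .$$
Hence $NJ=\|e\|^2\asymp\|R\Delta u\|^2$. The squared gain of $R\Delta$ is $\chi/(p^2+(1-p)\chi)$, which lies between $W_N$ and $2W_N$.

For (e), let $f=q-S^mq'$, $w_0=w-S^mw'$, $v_0=v-S^mv'$, and $\bar J=J+J'$. Every term of $w$ is orthogonal to every term of $w'$. At different times this is the martingale property, and at equal times it follows from Assumption 3. So (6) gives $\mathbb E|\hat w_0|^2\ge0.99\bar J$ and $\|v_0\|^2\le2\bar J/M$. Since $w_0=\Delta f-v_0$, almost everywhere on the circle
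$$\sqrt{0.99\bar J}\le(\chi\,\mathbb E|\hat f|^2)^{1/2}+(\mathbb E|\hat v_0|^2)^{1/2}.$$
We integrate this against the Poisson kernel $K=\sum_{k\in\mathbb Z}\gamma^{|k|}z^k\ge0$ with $\gamma=(M-4)/(M+4)$. By Parseval's identity,
$$\int K=1,\qquad\int\chi K^2=\frac8M,\qquad\int K^2=\frac M8+\frac2M\le0.1252M .$$
Thus $\int(\chi+M^{-2})K^2\le8.13/M$, and the Cauchy–Schwarz inequality yields
$$\sqrt{0.99\bar J}\le[f]_M\sqrt{8.13/M}+0.501\sqrt{\bar J}.$$
This implies $[f]_M^2\ge M\bar J/34$. ∎

### C. Proof of Lemma 4

Let $J_{ij}=\|\Delta q_{ij}\|^2$ and $V_{ij}=\|S^{h_{ij}}q_{ij}-r_i\|^2$, and let $J$ and $V$ be their sums over all links. Define
$$X_i=\|\Delta r_i\|^2_{\psi_i},\qquad Y_i=\|r_i\|^2_{(1-|G_i|^2)_+},\qquad Z_i=\|u_i-G_ir_i\|^2,$$
and let $X,Y,Z$ be their sums with weights $d_i$.

By Lemma 3(a),
$$\sum_id_i\|u_i\|^2=\sum_{ij}\|q_{ij}\|^2=V+\sum_id_i\|r_i\|^2 .$$
Also $\|G_ir_i\|^2=\|r_i\|^2+X_i-Y_i$. Therefore
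$$2\sum_id_i\langle u_i,u_i-G_ir_i\rangle=V+Y+Z-X .$$
It suffices to prove
$$X\le0.83\,(V+Y+Z),\qquad NJ\lesssim V+Y+Z.\tag{7}$$

We will take $c_0\ge100$, so $N_{ij}\ge100\tau_i$ in both cases. Convexity and Lemma 3(b) give
$$d_iX_i\le1.21\,\tau_i\sum_{j\sim i}J_{ij}.\tag{8}$$
If $d_i\ge2$, Lemma 3(e) with $M_i=\min_{j\sim i}N_{ij}$ gives
$$\sum_{j\sim i}V_{ij}=\frac1{d_i}\sum_{\substack{j,l\sim i\\ j<l}}\|S^{h_{ij}}q_{ij}-S^{h_{il}}q_{il}\|^2\ge\frac{M_i}{68}\sum_{j\sim i}J_{ij}.\tag{9}$$
In case (i), these imply $X\le0.83V$ and $NJ\le68V$, which proves (7).

In case (ii), we must still bound $J_{lj}$ for each leaf $l$ with neighbor $j$. Here $d_j\ge2$ because $n\ge3$, so (9) controls $J_{jl}$. Let $M=\min(N_{lj},N_{jl})$. Since $0\le W_M\le1$, every agent satisfies
$$[r_i]_M^2-Y_i\le[G_ir_i]_M^2\le[r_i]_M^2+X_i .$$

- **Case 1:** $M=N_{lj}$. Lemma 3(d) and then (c) give
$$MJ_{lj}\lesssim[u_j]_M^2\lesssim Z_j+X_j+[r_j]_M^2\lesssim Z_j+X_j+V_{jl}+MJ_{jl}.$$
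- **Case 2:** $M=N_{jl}$. The signal $r_l$ is a shift of $q_{lj}$. Lemma 3(e) with $q'=0$ and then (d) give
$$MJ_{lj}\lesssim[r_l]_M^2\lesssim Y_l+Z_l+[u_l]_M^2\lesssim Y_l+Z_l+MJ_{jl}.$$

Multiply by $N/M\le1$ and sum over the leaves. Each $j$ occurs at most $d_j$ times. With (9), we obtain $NJ\le c_1(V+X+Y+Z)$, where $c_1$ is absolute and independent of $c_0$. By (8),
$$X\le\frac{1.21c_1}{c_0}(V+X+Y+Z).$$
Choosing $c_0=\max(100,4c_1)$ proves (7). ∎

### D. Proof of Theorem 2

We first derive an inequality that Appendix G also uses. Extend $y_i$ and $q_{ij}$ by zero to the negative times where they are undefined, and let (3) hold on $\mathbb Z$. Fix $\rho<1$ above the spectral radii of all $A_i$. Then $y_i=G_ir_i+y_i^0$, where $y_i^0$ is deterministic, vanishes in the distant past, and is $O(\rho^k)$.

Fix $0\le t\le t'$ and an $\mathcal F_{t-1}$-measurable variable $\alpha$. Let $u_j=y_j-\alpha$ on $[t,t']$ and $u_j=0$ elsewhere. These signals are admissible. Denote their holds by $\tilde q_{ij}$ and the resulting references by $\tilde r_i$. Up to time $t'$ we have $q_{ij}=\alpha+\tilde q_{ij}+b_{ij}$, where
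$$b_{ij}(k)=\begin{cases}q_{ij}(k)-\alpha,&k<t,\\ (q_{ij}(t-1)-\alpha)\prod_{l=t}^k(1-\theta_{ij}(l)),&k\ge t.\end{cases}$$
Since $G_i(1)=1$, on $[t,t']$
$$u_i-G_i\tilde r_i=f_i:=y_i^0+\frac1{d_i}\sum_{j\sim i}G_iS^{h_{ij}}b_{ij}.\tag{10}$$
Let $\tilde J,\tilde V$ be the quantities of Appendix C for $\tilde q$. Lemma 4 gives
$$N\tilde J+\tilde V\lesssim\sum_id_i\sum_{k=t}^{t'}\mathbb E\big[(y_i(k)-\alpha)f_i(k)\big].\tag{11}$$

Now take $t=0$ and $\alpha=0$. Then $f_i$ does not depend on $t'$, and $\mathbb Ef_i(k)^2$ decays exponentially. Summing increments gives $\mathbb E\tilde q_{ij}(k)^2\le(k+1)\tilde J$. By (10), $\mathbb Eu_i(k)^2\le K_1(1+(k+1)\tilde J)$. So (11) yields $\tilde J\le K_2(1+\tilde J^{1/2})$, with $K_1,K_2$ independent of $t'$.

Letting $t'\to\infty$ shows that $\sum_k\mathbb E(\Delta q_{ij}(k))^2<\infty$. By Lemma 2 the terms decay exponentially. Hence each $q_{ij}$ converges almost surely and exponentially in mean square. By Assumption 1, so does $y_i$, and its limit is the average of the limits of the $q_{ij}$.

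Almost surely each link carries infinitely many samples, so $q_{ij}$ and $y_j$ have the same limit. The vector of output limits is therefore fixed by $P$. It is constant because the graph is connected. ∎

### E. Proof of Theorem 3

Suppose that the complete graph on two or three agents reaches consensus for every $h$. We use initial values for which $q_{ij}=q_j$ does not depend on $i$. Let
$$H(z)=\frac1{1+(N-1)(1-z^{-1})},\qquad\beta=N(N-1),$$
so that $|H|^2=1/(1+\beta\chi)$.

The means obey a time-invariant system with loop transfer function $z^{-h}HGP$. By Lemma 1 with $F=HG$, boundedness for all $h$ requires $|HG|\le1$, that is, $\psi\le\beta$. The agent in (b) has $|G|>1$ for $z\ne1$. This settles both parts for $N=1$.

Let $N>1$. We use the mean-square loop gain, as in [19]. With $w$ defined as in Appendix B, $\Delta q=\mathbb E\Delta q+\Phi w$, where
$$\Phi=\sum_{m\ge0}z^{-mh}\Phi_mP^m,\qquad\Phi_m=N(1-z^{-1})H(HG)^m .$$
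Choose $q_1(-1)\ne y_1(0)$. Then $J=\sum_j\sum_{k\ge0}\mathbb E(\Delta q_j(k))^2$ is positive, and it is finite by Lemma 2. Let $\mathbf e$ be a coordinate vector and $\Phi(k)$ the impulse response. Orthogonality of the noise terms and symmetry of the graph give
$$J\ge(1-1/N)\,J\sum_k|\Phi(k)\mathbf e|^2 .$$
For fixed $m,k\ge0$, we have $\Phi(mh+k)\to\Phi_m(k)P^m$ as $h\to\infty$. Fatou's lemma and Parseval's identity now yield
$$\sum_{m\ge0}|P^m\mathbf e|^2\int(1-|H|^2)|HG|^{2m}\le1.\tag{12}$$

(b) Here $|P^m\mathbf e|=1$ and $|G|>1$ almost everywhere. The left side of (12) exceeds $\sum_m\int(1-|H|^2)|H|^{2m}=1$, a contradiction.

(a) Here $|P\mathbf e|^2=1/2$. Keeping the terms $m=0,1$ gives
$$\int\frac{\beta\chi|G|^2}{(1+\beta\chi)^2}\le2\int|H|^2=\frac2{2N-1}\le\frac2N .$$
Where $\beta\chi\ge1$, the integrand is at least $\psi/(4\beta)$. This region contributes at most $8N$ to $\int\psi$. Its complement has measure at most $1/(2\sqrt\beta)$ and contributes at most $N/2$, since $\psi\le\beta$. Hence $\tau\le9N$. ∎

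### F. Proof of Proposition 1

Let $q_{ij}(k)$ be the value in use at time $k$, and put $h_{ij}=0$ in (3). Let $\mathcal F_k$ record which samples have arrived up to time $k$, and when. Case (i) of Lemma 4 uses only Lemma 3(a), the bounds (6), and orthogonality between links. We verify these for a link with $p=\mathbb P(\delta<\infty)$.

Let $\ell(k)$ be the number of steps during which sample $k$ is in use. It depends only on $\delta(k),\delta(k+1),\dots$, so it is independent of $u(k)$. If the delays are extended to a two-sided independent sequence, exactly one sample is in use at each time. Stationarity then gives $\mathbb E\ell(k)=1$. Hence $\|q\|^2=\sum_k\mathbb E[\ell(k)u(k)^2]=\|u\|^2$.

Given $\mathcal F_{k-1}$, the arrivals at time $k$ on different links are independent. The conditional probability of an arrival is at most
$$\sum_{m=0}^h\frac{\mathbb P(\delta=m)}{\mathbb P(\delta\ge m)}\le\frac p{1-p}\le\frac1{100\tau_i}.$$
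Set $v(k)=\mathbb E[\Delta q(k)\mid\mathcal F_{k-1}]$ and $w=\Delta q-v$. The conditional Cauchy–Schwarz inequality and $\|w\|^2=J-\|v\|^2$ give (6) with $N=100\tau_i$. Conditional independence gives the orthogonality.

Appendix D now applies with $t=0$ and $\alpha=0$. Here $b_{ij}$ equals the initial value until the first arrival, and zero afterwards. Lemma 2 remains valid once the last $h$ outputs are added to the state. Indeed, the recent delays form a finite homogeneous Markov chain, and the second moments restricted to each of its states obey a joint time-invariant linear recursion. ∎

### G. Proof of Theorem 4

Let $L=h+N$ and $\Lambda=1/\lambda_1+L^2/N^2$. The right side of (5) has order $L\Lambda$. Take $N_0\ge c_0\max\tau_i$, and choose $\rho$ from Appendix D for the whole collection.

**Upper bound.** Fix $\kappa\ge4$ with $\rho e^{1/\kappa}<1$, and let $0<a\le1/(\kappa L)$. Define
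$$|f|_a^2=\sum_{k\in\mathbb Z}e^{ak}\mathbb Ef(k)^2,\qquad J^a_{ij}=|\Delta q_{ij}|_a^2,$$
$$D(k)=\sum_{ij}\mathbb E\big[N(\Delta q_{ij}(k))^2+(q_{ij}(k-h_{ij})-r_i(k))^2\big],\qquad D_a=\sum_{k\ge0}e^{ak}D(k).$$
Assume for now that $D_a<\infty$. Terms written $O(1)$ may depend on the network and the initial values, but are bounded uniformly in $a$.

Note that $|S^mf|_a=e^{am/2}|f|_a$. The splitting $\Delta q_{ij}=v+w$ holds at each $k\ge0$. So Lemma 3(b) holds for weighted signals, on the circle $z=e^{-a/2+\mathrm i\omega}$, up to $O(1)$ terms from negative times.

*Step 1: $D_a$ controls the disagreement.* Since $y_j-q_{ij}=(1-\theta_{ij})(y_j-Sq_{ij})$ for $k\ge0$,
$$|y_j-q_{ij}|_a^2\le2NJ_{ij}^a+O(1).\tag{13}$$
Also $q_{ij}-y_\infty=-\sum_{m\ge1}S^{-m}\Delta q_{ij}$ has finite weighted norm. Therefore
$$D_a<\infty\ \Longrightarrow\ \sum_{k\ge0}e^{ak}\mathcal E(k)<\infty.\tag{14}$$

The signal $y_i-r_i-y_i^0$ is the convolution of $\Delta r_i$ with $(s_i(k)-1)_{k\ge0}$. Hence $d_i|y_i-r_i|_a^2\lesssim\sum_{j\sim i}J^a_{ij}+O(1)$. With (13), the signals $\eta_{ij}=y_i-S^{h_{ij}}y_j$ satisfy
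$$\sum_{ij}|\eta_{ij}|_a^2\lesssim D_a+O(1).$$

Let $\bar y=\sum_jd_jy_j/\sum_jd_j$. We claim that
$$\sum_jd_j|y_j-\bar y|_a^2\lesssim\Lambda D_a+O(1).\tag{15}$$
Write $\hat y_j$ for the transform of $y_j-y_\infty$, and split Parseval's integral into two bands.

For $|\omega|\le1/(4L)$ and $0\le m\le2h$, we have $m|\log z|\le1$, so $|1-z^{-m}|\asymp m|\log z|$. The identities
$$(1-z^{-h_{ij}-h_{ji}})\hat y_j=\hat\eta_{ji}+z^{-h_{ji}}\hat\eta_{ij},\qquad\hat y_i-\hat y_j=\hat\eta_{ij}-(1-z^{-h_{ij}})\hat y_j$$
then give $|\hat y_i-\hat y_j|\lesssim|\hat\eta_{ij}|+|\hat\eta_{ji}|$. By the variational characterization of $\lambda_1$, this band contributes at most a constant times $D_a/\lambda_1+O(1)$.

On the remaining band, bound the weighted variance by $\sum_jd_j|\hat y_j|^2$ and write
$$\hat y_j=\widehat{(y_j-q_{ij})}+\frac{\widehat{\Delta q_{ij}}}{1-z^{-1}} .$$
There $|1-z^{-1}|^{-2}$ has integral $\lesssim L$ and supremum $\lesssim L^2$. By (13) and Lemma 3(b), the contribution is at most a constant times
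$$(N+L+L^2/N)\sum_{ij}J^a_{ij}+O(1)\lesssim(L^2/N^2)D_a+O(1).$$
This proves (15).

*Step 2: time shifts.* With a sufficiently large $K_0=O(1)$, put
$$\Gamma_{ij}^2=|q_{ij}-\bar y|_a^2+(L^2/N)J_{ij}^a+K_0 .$$
By (13) and (15), $\sum_{ij}\Gamma_{ij}^2\lesssim\Lambda D_a+O(1)$. Summing $|m|$ increments and using the orthogonality of $w$ gives
$$|S^mq_{ij}-q_{ij}|_a\le e^{a|m|/2}\Big[\big(\sqrt{|m|}+|m|/\sqrt N\big)\sqrt{J_{ij}^a}+|m|\,O(1)\Big].$$
Consequently, for all $m\in\mathbb Z$,
$$|S^mq_{ij}-\bar y|_a\lesssim(1+|m|/L)\,e^{|m|/(2\kappa L)}\,\Gamma_{ij}.\tag{16}$$

*Step 3: restarting at every time.* Apply (11) with $\alpha=\bar y(t)$, which is $\mathcal F_{t-1}$-measurable. Write $b_{ij}^t$ and $f_i^t$ for the resulting signals, and let $u_i^t=y_i-\bar y(t)$. Using $q_{ij}=\alpha+\tilde q_{ij}+b^t_{ij}$ and letting $t'\to\infty$, we get
$$\sum_{k\ge t}D(k)\lesssim\sum_{k\ge t}\Big(\sum_id_i\,\mathbb E|u_i^t(k)f_i^t(k)|+\sum_{ij}\mathbb E\big[N(\Delta b_{ij}^t(k))^2+b_{ij}^t(k-h_{ij})^2\big]\Big).\tag{17}$$

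For a family $g^t$, let $|g|_{(m)}^2=\sum_{t\ge0}e^{at}\,\mathbb Eg^t(t+m)^2$. Then
$$|b_{ij}|_{(m)}\lesssim e^{-m/(\kappa L)}\Gamma_{ij}\qquad\text{for all }m\in\mathbb Z.$$
For $m<0$ this follows from (16). For $m\ge0$ it follows from $|b_{ij}|_{(m)}^2=(1-1/N_{ij})^{m+1}|b_{ij}|^2_{(-1)}$.

Now let $m\ge0$. By (10), $h_{ij}\le L$, and $\rho e^{1/\kappa}<1$,
$$d_i|f_i|_{(m)}\lesssim e^{-m/(\kappa L)}\sum_{j\sim i}\Gamma_{ij}.$$
By (13) and (16), for every $j\sim i$,
$$|u_i|_{(m)}\lesssim(1+m/L)\,e^{m/(2\kappa L)}\,\Gamma_{ji}.$$

Multiply (17) by $e^{at}$ and sum over $t\ge0$. The left side is at least $(D_a-D_0)/(2a)$, where $D_0=\sum_{k\ge0}D(k)$ is finite by Theorem 2. Each $b_{ij}^t$ jumps at most once after time $t-1$. So the Cauchy–Schwarz inequality bounds the right side by
$$\sum_{m\ge0}\sum_id_i|u_i|_{(m)}|f_i|_{(m)}+\sum_{ij}\Big(N|b_{ij}|_{(-1)}^2+\sum_{m\ge-h}|b_{ij}|_{(m)}^2\Big)\lesssim L\sum_{ij}\Gamma_{ij}^2 .$$
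We conclude that
$$D_a\le c_2\,aL\Lambda\,D_a+O(1),$$
where $c_2$ depends only on the collection.

Let $a_0=1/(\max(2c_2,\kappa)L\Lambda)$. On $[0,a_0]$, the finite values of $D_a$ are uniformly bounded. The set where $D_a$ is finite is an interval containing zero. It is closed by monotone convergence and relatively open by Lemma 2. Hence $D_{a_0}<\infty$, and (14) gives $T^*\le1/a_0\lesssim L\Lambda$.

**Lower bound.** Give two links into the same agent the initial values $0$ and $1$. Both are unchanged at time $k$ with probability $(1-1/N)^{2k+2}$. Hence $T^*\gtrsim N$.

Let $\mu>0$ be an eigenvalue of $P$, and take $H$ from Appendix E. Suppose that $z=e^\zeta\ne1$, $|z|>\rho$, solves $\mu z^{-h}H(z)G(z)=1$. Then the mean dynamics have a complex solution with nonzero increments proportional to $z^k$. Its real and imaginary parts show that $1/T^*\le2|\operatorname{Re}\zeta|$.

For large $N_0$ and $|\zeta|\le1/(4N)$, Taylor expansion gives
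$$\log(HG)(e^\zeta)=-\ell\zeta+R(\zeta),\qquad|R(\zeta)|\lesssim N^2|\zeta|^2,$$
where $\ell=N-1-G'(1)\in[N/2,2N]$. So it suffices to solve, for an integer $m$,
$$\zeta=\zeta_0+\frac{R(\zeta)}{h+\ell},\qquad\zeta_0=\frac{\log\mu+2\pi\mathrm im}{h+\ell}.$$
If $N|\zeta_0|$ is positive and below a small constant, Rouché's theorem gives a solution with $|\zeta-\zeta_0|<|\zeta_0|/2$. It satisfies $e^\zeta\neq1$ and $|\zeta-\zeta_0|\lesssim N^2|\zeta_0|^2/L$.

- Take $\mu=1$ and $m=1$. If $N/L$ is small enough, then $|\operatorname{Re}\zeta|\lesssim N^2/L^3$, so $T^*\gtrsim L^3/N^2$. Otherwise this bound follows from $T^*\gtrsim N$.
- Take $\mu=1-\lambda_1$ and $m=0$. If $\lambda_1$ is small enough, then $|\zeta|\lesssim\lambda_1/L$, so $T^*\gtrsim L/\lambda_1$. Otherwise this bound follows from $T^*\gtrsim L^3/N^2\ge L$.

Together these give $T^*\gtrsim L\Lambda$. ∎
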